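# The Price of Refreshing the Table in Stochastic Reweighted Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic reweighted gradient (SRG) samples the terms of a finite sum according to a table of stored gradient norms. After computing a fresh norm, it tosses a coin to decide whether to record it. The coin looks like a convenience of the analysis. We show that it is needed, and we determine the cost of removing it. With $n$ terms that are $L$-smooth, the guarantee of SRG survives without the coin for step sizes up to order $n^{-4/3}/L$, and this order is sharp. With the coin, the order is $n^{-1}/L$. We also find the sharp order for all intermediate refresh rates. At the original step size the loss can be permanent. We construct a strongly convex problem on which the coinless algorithm, started at the minimizer with an exact table, reaches and keeps an error $n/\mathrm{polylog}(n)$ times that of SRG. This ratio is the largest possible, up to logarithms.

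## 1 Introduction

Our setting is the minimization of a strongly convex sum of smooth convex functions:

$$F(x) := \sum_{i=1}^n f_i(x), \qquad x\in\mathbb R^d.$$

Importance sampling estimates $\nabla F(x)$ by $\nabla f_i(x)/p^i$ with $i\sim p$. At the minimizer $x^*$, the best choice of $p$ gives variance $\sigma_*^2:=(\sum_i\|\nabla f_i(x^*)\|)^2$, which can be of order $n$ times smaller than under uniform sampling. SRG [1, 2] attains an error governed by $\sigma_*^2$ by storing one gradient norm per term and keeping all probabilities above a floor $\varepsilon$. It records a newly computed norm only with probability $\varepsilon/p^i$, so most observations of the most important terms are discarded. A variant based on mixing with the uniform distribution appears in [3].

It is more natural to record everything. Prioritized replay [4] treats its priorities this way, as does Avare [5], whose guarantee is a regret bound for bounded gradients and decreasing step sizes. For tables of control variates, the analysis of [6] favors more frequent updates. The authors of [2] introduce the coin for their proof and suggest that it might be skipped in practice. To our knowledge, it has not been asked whether recording more gradients can make the algorithm worse.

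It can, for the following reason. A frequently sampled term is likely to be observed during a brief visit of the iterate to a region where its gradient vanishes. Its probability then drops to the floor, and its next appearance produces a large step. That step can cause another such visit.

We quantify this effect by capping the probability of refreshing each entry at a parameter $\beta\in[\varepsilon,1]$. SRG is the case $\beta=\varepsilon$, and $\beta=1$ removes the coin. The critical step size is

$$\alpha_* := \frac{\varepsilon^2}{L\min\{\beta,\varepsilon^{2/3}\}}. \tag{1}$$

Theorem 1 proves the guarantee of SRG for $\alpha\le\alpha_*/1000$, without assuming bounded gradients. For $\beta=1$ this allows steps of order $\varepsilon^{4/3}/L$, where a direct adaptation of [1] gives $\varepsilon^2/L$. Theorem 2 shows that (1) is sharp. Theorem 3 shows that, at the step sizes of [1], removing the coin can undo almost all of the variance reduction at all large times.

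## 2 Algorithm

Only the norms of the stored gradients matter, so the table consists of numbers $g^i\ge0$. Let $S:=\sum_i g^i$. If $S>0$, the minimizer of $\sum_i (g^i)^2/p^i$ over probability vectors with $p^i\ge\varepsilon$ is [5, Lemma 1]:

$$p^i=\max\{\varepsilon,\ g^i/\lambda\}, \tag{2}$$

where $\lambda$ makes the sum equal to one. If $S=0$ we take $p$ uniform.

**Algorithm 1:** SRG with refresh cap $\beta$

**Parameters:** step size $\alpha>0$, floor $\varepsilon\in(0,\frac1{2n}]$, cap $\beta\in[\varepsilon,1]$
**Initialization:** $x_0\in\mathbb R^d$, $(g_0^i)_{i=1}^n\ge0$
**for** $k=0,1,2,\dots$ **do**
  compute $p_k$ from $g_k$ by (2) and draw $i_k\sim p_k$
  $x_{k+1}=x_k-\alpha\nabla f_{i_k}(x_k)/p_k^{i_k}$
  with probability $\min\{1,\beta/p_k^{i_k}\}$, overwrite entry $i_k$ with $\|\nabla f_{i_k}(x_k)\|$
**end**

At step $k$, entry $i$ is refreshed with probability $r_k^i:=\min\{p_k^i,\beta\}$. These probabilities satisfy $\varepsilon\le r_k^i\le\beta$ and $\sum_i r_k^i\le1$.

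## 3 Convergence Analysis

### 3.1 Assumptions

We keep the hypotheses of [1].

**Assumption 1.** *$F$ is $\mu$-strongly convex.*

**Assumption 2.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

Let $\mathbb E_k$ denote expectation given the past at time $k$, and write:

$$\rho:=\min\{L,\mu\},\qquad \eta:=\frac{\alpha L}{\varepsilon},\qquad g_*^i:=\|\nabla f_i(x^*)\|,\qquad \bar\sigma^2:=(1+2n\varepsilon)\sigma_*^2,$$

$$X_k:=\|x_k-x^*\|^2,\quad \Delta_k:=F(x_k)-F(x^*),\quad U_k:=\sum_i(g_k^i-g_*^i)^2,\quad M_k:=\sum_i\frac{\|\nabla f_i(x_k)\|^2}{p_k^i}.$$

Let $D_0:=X_0+\eta U_0/L^2$. For $\beta=\varepsilon$ and $\eta\le1/20$, Corollary 1 of [1] gives:

$$\mathbb E X_k\le(1-\alpha\rho)^kD_0+\frac{2\alpha\bar\sigma^2}{\rho}. \tag{3}$$

Dividing the functions and the table by $L$, and multiplying $\alpha$ by $L$, leaves the iterates unchanged. **We therefore take $L=1$ in all lemmas, proofs and examples.** With $e_i(x):=\|\nabla f_i(x)-\nabla f_i(x^*)\|$, summing the usual inequality for smooth convex functions [1, Lemma 1] gives:

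$$\sum_i e_i(x)^2\le2[F(x)-F(x^*)]. \tag{4}$$

### 3.2 Bounding the second moment

Summing (2) gives $S/\lambda\le1\le n\varepsilon+S/\lambda$, and hence:

$$S\le\lambda\le(1+2n\varepsilon)S\le2S. \tag{5}$$

The following is a version of [1, Lemma 4].

**Lemma 1.** *For every $k$:*

$$\alpha^2M_k\le12\eta\alpha\Delta_k+24\eta^2\varepsilon U_k+\tfrac32\alpha^2\bar\sigma^2.$$

*Proof.* By (2) and (5), $\sum_i(g_k^i)^2/p_k^i\le(1+2n\varepsilon)S^2$. Also $S\le\sigma_*+\sqrt{nU_k}$ and $(1+2n\varepsilon)n\le1/\varepsilon$. Since $\|\nabla f_i(x_k)\|\le e_i(x_k)+|g_k^i-g_*^i|+g_k^i$, Minkowski's inequality and (4) give:

$$\sqrt{M_k}\le\sqrt{2\Delta_k/\varepsilon}+2\sqrt{U_k/\varepsilon}+\bar\sigma.$$

Now use $(a+b+c)^2\le6a^2+6b^2+\frac32c^2$ and $\alpha^2/\varepsilon=\eta\alpha=\eta^2\varepsilon$. □

### 3.3 Useful lemmas

**Lemma 2.** *For every $k$:*

$$\mathbb E_kX_{k+1}\le(1-\alpha\mu)X_k-2\alpha\Delta_k+\alpha^2M_k,\qquad \mathbb E_kU_{k+1}\le(1-\varepsilon)U_k+2\beta\Delta_k.$$

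*Proof.* For the first bound, expand the square and use unbiasedness and strong convexity. For the second, a refreshed entry has error at most $e_i(x_k)$. Apply $\varepsilon\le r_k^i\le\beta$ and (4). □

The second bound is wasteful for large $\beta$. It charges for every refresh, although repeated refreshes at nearby points overwrite one another. To use this, we compare the table with the gradients at a recent iterate.

Define an *anchor* by $y_0:=x^*$ and, using independent randomness, $y_{k+1}:=x_k$ with probability $q$ and $y_{k+1}:=y_k$ otherwise. This is the update rule for the reference point of loopless SVRG [7, 8], but here it exists only in the analysis. Set:

$$R_k:=\|x_k-y_k\|^2,\qquad G_k:=F(y_k)-F(x^*),\qquad H_k:=\sum_i\big[(g_k^i-g_*^i)^2-2e_i(y_k)^2\big]_+.$$

**Lemma 3.** *For every $\beta\in[\varepsilon,1]$, we have $U_k\le H_k+4G_k$ and:*

$$\begin{aligned}
\mathbb E_kG_{k+1}&=(1-q)G_k+q\Delta_k,\\
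\mathbb E_kR_{k+1}&\le(1-q)R_k+2\alpha G_k+\alpha^2M_k,\\
\mathbb E_kH_{k+1}&\le(1-\varepsilon)H_k+2R_k+4qG_k.
\end{aligned}$$

*Proof.* The bound on $U_k$ follows from (4), and the identity for $G$ from the definition of the anchor. For $y\in\{x_k,y_k\}$, convexity gives:

$$\mathbb E_k\|x_{k+1}-y\|^2\le\|x_k-y\|^2+2\alpha[F(y)-F(x_k)]+\alpha^2M_k.$$

Averaging over the two values of $y_{k+1}$ gives the bound for $R$.

For $H$, first update the table while holding the anchor fixed. By smoothness $e_i(x_k)^2\le2e_i(y_k)^2+2R_k$, so a refreshed entry contributes at most $2R_k$. As $r_k^i\ge\varepsilon$ and $\sum_ir_k^i\le1$, the new sum has expectation at most $(1-\varepsilon)H_k+2R_k$. The anchor then moves with probability $q$, which increases the sum by at most $2\sum_ie_i(y_k)^2\le4G_k$. □

### 3.4 Main Theorem

**Theorem 1.** *Under Assumptions 1 and 2, if $\alpha\le\alpha_*/1000$, then for every initialization and every $k$:*

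$$\mathbb E\|x_k-x^*\|^2\le\frac54(1-\alpha\rho)^kD_0+(1+2n\varepsilon)\frac{2\alpha\sigma_*^2}{\rho}.$$

*Proof.* Let $q:=\min\{\beta,\varepsilon^{2/3}\}\ge\varepsilon$. The hypothesis reads $\eta q/\varepsilon\le10^{-3}$, so also $\eta\le10^{-3}$. We construct $T^k\ge X_k$ with $T^0\le\frac54D_0$ and:

$$\mathbb E_kT^{k+1}\le(1-\alpha\rho)T^k+2\alpha^2\bar\sigma^2. \tag{6}$$

Iterating (6) proves the theorem.

If $q=\beta$, take $T^k:=X_k+48\eta^2U_k$. Lemmas 1 and 2 give:

$$\mathbb E_kT^{k+1}\le(1-\alpha\mu)X_k+\Big(1-\frac\varepsilon2\Big)48\eta^2U_k+\Big(12\eta+\frac{96\eta\beta}{\varepsilon}-2\Big)\alpha\Delta_k+\frac32\alpha^2\bar\sigma^2.$$

The coefficient of $\Delta_k$ is negative and $\alpha\rho\le\varepsilon/2$, so (6) holds.

If $q=\varepsilon^{2/3}$, then $\eta^2\le10^{-6}q$. Take:

$$T^k:=X_k+\frac14R_k+60\eta^2H_k+\frac\alpha qG_k.$$

Since $y_0=x^*$, we have $T^0=\frac54X_0+60\eta^2U_0\le\frac54D_0$. When the recursions for $X,R,H,G$ are added with these weights, the second moment contributes:

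$$\tfrac54\alpha^2M_k\le15\eta\alpha\Delta_k+30\eta^2\varepsilon H_k+120\eta\alpha G_k+2\alpha^2\bar\sigma^2.$$

Collecting terms:

$$\begin{aligned}
\mathbb E_kT^{k+1}\le{}&(1-\alpha\mu)X_k+(1-q+480\eta^2)\frac{R_k}4+\Big(1-\frac\varepsilon2\Big)60\eta^2H_k\\
&+\Big[1-q\Big(\frac12-120\eta-\frac{240\eta q}{\varepsilon}\Big)\Big]\frac\alpha qG_k+(15\eta-1)\alpha\Delta_k+2\alpha^2\bar\sigma^2.
\end{aligned}$$

The coefficient of $\Delta_k$ is negative. The contraction factors of the $R$, $H$ and $G$ terms are at most $1-\varepsilon/8\le1-\alpha\rho$. This proves (6). □

## 4 Lower Bounds

Both examples use a smoothed hinge loss $\phi$, the convex and $1$-smooth function with $\phi(2)=0$ and:

$$\phi'(t)=-\min\{1,(2-t)_+\}.$$

We call the table *exact* if $g^i=g_*^i$ for all $i$. By (2), a zero entry of a nonzero table is sampled with probability exactly $\varepsilon$.

### 4.1 Sharpness of the step size

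**Theorem 2.** *Let $n^{-3/2}\le\varepsilon\le\frac1{2n}$ and $\beta\in[\varepsilon,1]$. Suppose $\alpha=\Gamma\alpha_*\le\varepsilon/20$ with $\Gamma\ge1$. There are a one-dimensional problem with $L=\mu=1$ and an initialization with an exact table such that:*

$$D_0+\frac{\alpha\sigma_*^2}{\rho}\le10\qquad\text{and}\qquad\sup_k\mathbb E|x_k-x^*|^2\ge\frac{\Gamma}{384}-16.$$

Thus no choice of constants makes the bound of Theorem 1 valid as $\alpha/\alpha_*\to\infty$ in this range.

*Proof.* Let $m:=\lfloor(8\alpha)^{-1/2}\rfloor$. As $n^{-2}\le\alpha\le1/80$, we have $3\le m<n$ and $m\ge1/(4\sqrt\alpha)$. Take $f_i=\phi$ for $i\le m$, take $f_{m+1}(x)=\frac12(x+m)^2$, and let the other terms vanish. Then $x^*=0$ and $\sigma_*=2m$. With $x_0=3$, the first claim holds.

All weights $\alpha/p^i$ are at most $1/20$. So $x_k\in(-m,3]$ always, and entry $m+1$ is always positive.

*The first $m$ steps.* As long as the iterates have stayed in $[2,3]$, hinge steps do not move them and entry $m+1$ lies in $[m,m+3]$. By (5), $p^{m+1}\ge1/4$, so each step has length at most $4\alpha(m+3)\le1/m$. Hence $x_k\ge2$ for $k\le m$.

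During these steps $\lambda\le6m$. Each hinge entry still equal to $1$ is therefore set to zero with probability at least $r:=\min\{\beta,1/(6m)\}$ per step. If $Z_k$ counts the zero hinge entries, then:

$$\mathbb EZ_m\ge m\big(1-(1-r)^m\big)\ge m^2r/2.$$

*The following steps.* Write $F'(x_k)=x_k+w_k$, where $w_k:=m(1+\phi'(x_k))\in[0,m]$. The zero entries alone give:

$$M_k\ge Z_k(1-w_k/m)^2/\varepsilon\ge(Z_k-2w_k)/\varepsilon.$$

Put $z_k:=4-x_k\ge1$. Since $x_k\ge-z_k$ and $z_k\ge\eta$:

$$\mathbb E_kz_{k+1}^2=z_k^2+2\alpha z_k(x_k+w_k)+\alpha^2M_k\ge(1-2\alpha)z_k^2+\eta^2\varepsilon Z_k.$$

Moreover $\mathbb E_kZ_{k+1}\ge(1-\varepsilon)Z_k$ and $2\alpha\le\varepsilon$. With $K:=\lceil1/\varepsilon\rceil$ we obtain:

$$\mathbb Ez_{m+K}^2\ge\eta^2\varepsilon K(1-\varepsilon)^{K-1}\mathbb EZ_m\ge\frac{\eta^2m^2r}8\ge\frac18\min\Big\{\frac{\alpha\beta}{16\varepsilon^2},\frac{\alpha^{3/2}}{24\varepsilon^2}\Big\}\ge\frac\Gamma{192}.$$

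The last step uses $\alpha\beta/\varepsilon^2\ge\Gamma$ and $\alpha/\varepsilon^{4/3}\ge\Gamma\ge1$. Conclude with $z_k^2\le2x_k^2+32$. □

### 4.2 A problem on which the loss is permanent

The excess error in Theorem 2 is triggered by the starting point. We now make the algorithm's own noise the trigger. The hinge terms will be arranged in levels whose scales double. Small fluctuations zero the entries of the lowest level, and the large steps produced by each level zero the entries of the next.

Fix $\eta\in(0,1/20]$, and take $\beta=1$, $\varepsilon=1/(2n)$ and $\alpha=\eta\varepsilon$. From now on, $c$ and $C$ denote positive constants that depend only on $\eta$ and may change between occurrences, and $n$ is large in terms of $\eta$.

Let $Q$ be the power of $4$ with $16\le\eta\sqrt Q<32$, and set:

$$m:=\lceil\log^2n\rceil,\qquad \Lambda:=1000Q^2m,\qquad B:=m^{11},\qquad a_\ell:=2^\ell B\sqrt{\alpha/m}.$$

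Choose $J$ so that $a_J\in(\frac12,1]$. Since $a_0^2\ge1/n$, we have $J\le\log n$.

Let $W$ be the $Q\times Q$ Kronecker power of $\frac12\mathbf 1\mathbf 1^\top-I_4$. It is orthogonal, its entries are $\pm Q^{-1/2}$, and its rows sum to one. In dimension $d=Q(J+2)$, with standard basis $(\mathbf e_{\ell,j})$, define for $0\le\ell\le J$ and $j\in[Q]$:

$$v_{\ell,j}:=\frac1{\sqrt2}\Big(\mathbf e_{\ell,j}+\sum_{j'}W_{jj'}\mathbf e_{\ell+1,j'}\Big),\qquad u_{\ell,j}:=\langle v_{\ell,j},x\rangle,\qquad \omega:=\frac{\mathbf 1}{\sqrt2}\in\mathbb R^d.$$

The vectors of one level are orthonormal, and levels at distance two or more are orthogonal. Also $\langle v_{\ell,j},v_{\ell+1,j'}\rangle=W_{jj'}/2$ and $\langle v_{\ell,j},\omega\rangle=1$. We call the $u_{\ell,j}$ *coordinates*.

The terms of $F$ are:

- for each $(\ell,j)$ and each sign $s$, a *group* $(\ell,j,s)$ of $m$ copies of $a_\ell^2\,\phi(su_{\ell,j}/a_\ell)$;
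- $\Lambda$ copies of the quadratic $\frac12\|x\|^2$;
- the two linear functions $\pm B\langle\omega,x\rangle$;
- enough zero functions to make $n$ terms.

Here $L=\rho=1$ and $x^*=0$. We start at $x_0=0$ with an exact table. The pair $(x_k,g_k)$ is a Markov chain. The two linear entries always equal $\bar B:=B\|\omega\|$, and we write $p_{\rm lin}$ for their common probability. Note that $\|\omega\|\le Cm^{1/4}$ and that there are at most $Cm^{3/2}$ hinge terms.

Let $h:=6m^2\varepsilon\bar B$, which is smaller than $a_0$. Call a state *regular* if $\|x\|\le m$, all quadratic entries are at most $m$, and no hinge entry lies in $(0,h]$.

If the quadratic entries are at most $m$, then the hinge and quadratic entries sum to at most $Cm^2$. By (5), $2\bar B\le\lambda\le6\bar B$ and $1/6\le p_{\rm lin}\le1/2$. In particular, in a regular state every nonzero hinge entry has probability at least $m^2\varepsilon$.

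### 4.3 Useful lemmas

Let $\tau:=\lfloor n/5\rfloor$.

**Lemma 4.** *Uniformly in $k\ge5n\log n$, with probability $1-o(1)$ the state is regular at all times in $[k-(J+1)\tau,\,k]$.*

*Proof.* Set $k_2:=k-(J+1)\tau$, $k_1:=k_2-\lceil2n\log n\rceil$ and $k_0:=k_1-\lceil2n\log n\rceil$. Then $k-k_0\le5n\log n$. Because of the floor, with probability $1-o(1)$ every hinge and quadratic term is sampled in both $[k_0,k_1)$ and $[k_1,k_2)$. It therefore suffices to show that, with probability $1-o(1)$, we have $\|x_t\|\le m$ on $[k_0,k]$ and no hinge entry receives a value in $(0,h]$ during $[k_1,k)$.

*The iterates.* Let $M_t'$ be the part of $M_t$ due to the hinge and linear terms. The quadratic part is at most $\Lambda\|x_t\|^2/\varepsilon$, and $\langle\nabla F(x),x\rangle\ge\Lambda\|x\|^2$. Thus:

$$\mathbb E_t\|x_{t+1}\|^2\le(1-\alpha\Lambda)\|x_t\|^2+\alpha^2M_t',\qquad M_t'\le\frac{Cm}\varepsilon+\frac{2\bar B^2}{p_{\rm lin}}. \tag{7}$$

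Using only $p_{\rm lin}\ge\varepsilon$ gives $\mathbb E\|x_t\|^2\le C\bar B^2$. For a quadratic entry, summing over the possible times of its last refresh gives:

$$\mathbb E(g_t^i)^2\le\sum_{t'<t}(1-\varepsilon)^{t-1-t'}\,\mathbb E\|x_{t'}\|^2\le C\bar B^2/\varepsilon.$$

Since $\bar B^2/p_{\rm lin}\le2\bar BS$, its expectation is at most $Cm\bar B^2/\sqrt\varepsilon\le1/\varepsilon$. Hence $\mathbb EM_t'\le Cm/\varepsilon$, and (7) now gives $\mathbb E\|x_t\|^2\le C$. Stopping (7) at the first time from $k_0$ on when $\|x_t\|>m$ yields:

$$m^2\,\mathbb P\Big(\max_{k_0\le t\le k}\|x_t\|>m\Big)\le C+C\varepsilon m(k-k_0)\le Cm^{3/2}.$$

*The hinge entries.* Starting at $k_1$, divide time into rounds, each ending when a hinge or quadratic term is sampled. Consider the rounds that start before $k$ with all quadratic entries at most $m$. On the high-probability events above, these include all rounds that start before $k$.

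Condition on the past at the start of such a round. Until its last step, the table is constant and only the linear terms move $x$. Each linear step changes all coordinates by $w$ or all by $-w$, with equal probabilities, where $w:=\alpha B/p_{\rm lin}\ge2\alpha B$.

Ignoring draws of zero functions, each draw ends the round with probability $\kappa\le C(\varepsilon m^{3/2}+m^2/\bar B)\le Cm^{-9}$. The signed number $D$ of linear steps is independent of the term that ends the round. Conditioning on the first draw:

$$\mathbb P(D=z)=\kappa\mathbf 1_{z=0}+\frac{1-\kappa}2\big[\mathbb P(D=z-1)+\mathbb P(D=z+1)\big].$$

Hence $\mathbb P(D=z)\propto e^{-\nu|z|}$, where $\cosh\nu=1/(1-\kappa)$ and so $\nu\le Cm^{-9/2}$.

A term $i$ in group $(\ell,j,s)$ receives a value in $(0,h]$ when $su_{\ell,j}\in[2a_\ell-h,2a_\ell)$. This corresponds to at most $N:=\lceil h/w\rceil\le Cm^{9/4}$ consecutive values of $D$. Their translates by $sN,2sN,\dots$ are disjoint, and all of them give the value zero. Therefore:

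$$\mathbb P(\text{the round writes a value in }(0,h]\text{ to }i)\le(e^{\nu N}-1)\,\mathbb P(\text{the round writes }0\text{ to }i),$$

and $e^{\nu N}-1\le Cm^{-9/4}$.

After a zero is written to $i$, another write requires $i$ to be sampled while its probability is $\varepsilon$. The expected number of zeros written to $i$ in these rounds is thus at most $2+\varepsilon(k-k_1)\le Cm^{1/2}$. Summing over rounds and hinge terms, the expected number of writes in $(0,h]$ is at most $Cm^{-9/4+1/2+3/2}=o(1)$. □

For a given level $\ell$, say that the chain *halts* when it reaches a state that is not regular or, if $\ell\ge1$, a state in which some group of level $\ell-1$ has fewer than $m/2$ zero entries.

**Lemma 5.** *Fix a group $(\ell,j,s)$. From any state, with probability at least $c$, within $C\log n/(\varepsilon m)$ steps either the chain halts or all entries of this group are simultaneously zero.*

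*Proof.* We chain together a bounded number of moves using the strong Markov property. In every move, halting counts as success.

Let $u$ be any coordinate, $a$ the scale of its level, and $\xi$ its increment in one step. At most $6Qm$ hinge gradients have a nonzero component along the corresponding vector, and each such component is at most $a$ in absolute value. Hence:

$$|\mathbb E_k\xi+\alpha\Lambda u|\le6Q\alpha ma,\qquad \mathbb E_k\xi^2\le6Q\alpha ma^2+\eta\alpha\Lambda u^2. \tag{8}$$

The first bound holds in every state. The second holds in regular states, where the hinge terms contribute at most $6Q\eta\alpha ma^2$ and the linear terms contribute $2\alpha^2B^2/p_{\rm lin}\le12\alpha ma_0^2$.

Say that $u$ *strays* during a move if it departs by more than $a/(4Q)$ from its value at the start of that move. Suppose that $|u|\le9a$ at the start, and let $t_0:=\lceil\gamma/(\varepsilon m)\rceil$ with $\gamma\le1$. Stop when $u$ strays, when the chain halts, or after $t_0$ steps. By (8), the drift and martingale parts of the stopped displacement have expected absolute values at most $C\gamma a$ and $C\sqrt\gamma\,a$. By Markov's inequality, we can fix $\gamma=\gamma(\eta)>0$ so that:

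$$\mathbb P(u\text{ strays within }t_0\text{ steps, before halting})\le\frac1{8Q}. \tag{9}$$

*Move 1: return to the origin.* In regular states, (8), Young's inequality and $\Lambda=1000Q^2m$ give:

$$\mathbb E_k(u+\xi)^2\le(1-\alpha\Lambda)u^2+\alpha\Lambda\frac{a^2}{64Q}.$$

Wait $t_1:=\lceil2\log n/(\alpha\Lambda)\rceil$ steps. The expectation of $u^2$ restricted to the event of not halting is then at most $m^2/n^2+a^2/(64Q)\le a^2/(32Q)$. So with probability at least $3/4$, either the chain halts, or $|u_{\ell,j}|\le a_\ell/2$ and, if $\ell\ge1$, $|u_{\ell-1,j'}|\le a_{\ell-1}/2$ for all $j'$.

*Move 2 for $\ell=0$: reach $su_{0,j}\in[3a_0,9a_0]$.* Put $Y:=su_{0,j}/a_0$. While $Y\in(-1,3)$ and the state is regular, its increments are at most $1$ in absolute value. Apply $e^t+e^{-t}\ge2+t^2$ to the two linear terms and $e^t\ge1+t$ to the others. Since $\alpha^2B^2/p_{\rm lin}\ge2\alpha ma_0^2$, (8) gives:

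$$\mathbb E_ke^{\theta(Y_{k+1}-Y_k)}\ge1-C\theta\alpha m+2\theta^2\alpha m\ge1+\alpha m$$

for a sufficiently large constant $\theta$. Stop the submartingale $(1+\alpha m)^{-t}e^{\theta Y_t}$ on leaving $(-1,3)$, on halting, or after $t_1$ steps. If $P$ is the probability of halting or of leaving through the upper end, then:

$$e^{-\theta/2}\le e^{4\theta}P+e^{-\theta}+e^{3\theta}(1+\alpha m)^{-t_1}.$$

The last term is $o(1)$, so $P\ge c$.

*Move 2 for $\ell\ge1$: reach $su_{\ell,j}\in[3a_\ell,9a_\ell]$.* We make $Q$ successive moves, indexed by $j'=1,\dots,Q$. In move $j'$ we monitor $u_{\ell,j}$ and the coordinates $u_{\ell-1,j''}$ with $j''\ge j'$. A time is *calm* if the chain has not yet halted and no monitored coordinate has yet strayed. The move succeeds if the chain halts within $t_0$ steps, or if at a calm time $t<t_0$ it samples a zero entry of the group $(\ell-1,j',s')$, where $s':=s\operatorname{sign}W_{j'j}$.

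By induction on $j'$, at calm times $|u_{\ell-1,j'}|\le\frac34a_{\ell-1}$. Such a sample therefore adds exactly $\eta a_{\ell-1}s'v_{\ell-1,j'}$ to $x$. This makes $u_{\ell-1,j'}$ stray, leaves the other coordinates of level $\ell-1$ unchanged, and increases $su_{\ell,j}$ by $\eta a_{\ell-1}/(2\sqrt Q)$.

The $Q$ increases total $\eta\sqrt Q\,a_\ell/4\in[4a_\ell,8a_\ell)$. The starting value and all other motion contribute at most $\frac34a_\ell$ in absolute value. Thus (9) applies at the start of each move, and the $Q$ moves reach the stated interval.

Let $P$ be the success probability of one move. By (9), each time $t<t_0$ is calm with probability at least $3/4-P$. At a calm time, the required sample has probability at least $\varepsilon m/2$. It can occur at only one calm time, because it causes straying. Hence $P\ge\frac12t_0\varepsilon m(3/4-P)$, which gives $P\ge\gamma/4$.

*Move 3: zero the entries.* Wait $t_0$ steps. Unless $u_{\ell,j}$ strays, we have $su_{\ell,j}\ge2a_\ell$, so every sample from the group writes a zero. Before halting, each nonzero entry is sampled with probability at least $m^2\varepsilon$ per step. This move therefore fails with probability at most $1/(8Q)+me^{-\gamma m}\le1/2$.

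In total we used at most $2t_1+(Q+1)t_0\le C\log n/(\varepsilon m)$ steps. □

### 4.4 Permanent loss of variance reduction

**Theorem 3.** *Fix $\eta\in(0,1/20]$, and let $\varepsilon=1/(2n)$ and $\alpha=\eta\varepsilon$. There is $c>0$ such that, for all large $n$, some problem with $L=\rho=1$ and $d=O(\log n)$ satisfies Assumptions 1 and 2 and has the following property. Started at $x^*$ with an exact table, Algorithm 1 satisfies:*

$$\begin{aligned}
\mathbb E\|x_k-x^*\|^2&\le\frac{(\log n)^{46}}n&&\text{for all }k,&&\text{if }\beta=\varepsilon,\\
\mathbb E\|x_k-x^*\|^2&\ge c&&\text{for all }k\ge6n\log n,&&\text{if }\beta=1.
\end{aligned}$$

*Proof.* Take the problem of Section 4.2. It has $\sigma_*\le2\bar B+4Qm$, so $\alpha\sigma_*^2\le C(\log n)^{45}/n$. The first claim follows from (3) with $D_0=0$.

Let $\beta=1$ and $k\ge5n\log n$. Divide the last $(J+1)\tau$ steps before $k$ into stages $0,\dots,J$ of length $\tau$. Each stage has room for $c\log n$ successive applications of Lemma 5. There are $O(\log n)$ groups. So with probability $1-O(n^{-c}\log n)$, for every $\ell$ and every group of level $\ell$, stage $\ell$ contains a time at which the chain halts or that group is entirely zero.

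Consider the first time in its stage at which a group is entirely zero. During the next $2\tau$ steps, the number of samples of its zero entries is dominated by a $\mathrm{Binomial}(2\tau,\varepsilon m)$ variable, whose mean is at most $m/5$. By Chebyshev's inequality, the group keeps at least $m/2$ zero entries throughout these steps, except with probability $C/m$. The union over all groups has probability $o(1)$.

Intersect these events with that of Lemma 4. The chain does not halt in stage $0$. If it does not halt in stage $\ell<J$, then every group of level $\ell$ is zeroed in that stage and stays at least half zero throughout the next, so the chain does not halt in stage $\ell+1$ either. Consequently, with probability at least $1/2$, both groups $(J,1,\pm)$ have at least $m/2$ zero entries at time $k$.

Let $u_k:=\langle v_{J,1},x_k\rangle$. Whatever its sign, one of these two groups has gradients of norm $a_J\ge1/2$. On the event just described, the increment of $u_k$ therefore has conditional second moment at least $\eta^2\varepsilon m/8$. The first bound in (8) and Young's inequality give, for every $k\ge5n\log n$:

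$$\mathbb Eu_{k+1}^2\ge\mathbb Eu_k^2-C\varepsilon m\,\mathbb E\big[u_k^2+|u_k|\big]+\frac{\eta^2\varepsilon m}{16}\ge(1-C\varepsilon m)\,\mathbb Eu_k^2+\frac{\eta^2\varepsilon m}{32}.$$

Iterating for at least $1/(\varepsilon m)$ steps gives $\mathbb E\|x_k\|^2\ge\mathbb Eu_k^2\ge c$ for all $k\ge6n\log n$. □

The factor lost in Theorem 3 is optimal up to logarithms. For any probabilities above the floor, (4) gives $M_k\le(4\Delta_k+2\sigma_*^2)/\varepsilon$. Starting from $x^*$, Lemma 2 then gives $\mathbb EX_k\le4n\alpha\sigma_*^2/\rho$, which is $n$ times the bound (3).

Theorem 3 is a worst-case statement that requires very large $n$, and we have not optimized its logarithms. It concerns step sizes that are a fixed multiple of $1/(nL)$. Theorems 1 and 2 locate the threshold for a guarantee valid at all times. We have not determined the smallest step size, between orders $n^{-4/3}/L$ and $n^{-1}/L$, at which the loss can be permanent.
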